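# Classification without Labels when the Classes Drift: Generic Anchor-Free Identifiability via Moving Simplex Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiclass Classification without Labels (CWoLa) recovers $K$ latent classes from $M$ unlabeled mixtures. It assumes that each class has the same distribution in every mixture, and an anchor region where it occurs alone. We show that a structured failure of the first assumption can make the second unnecessary. Let each mixture reweight each class by an unknown smooth function of a class-specific linear readout of an unknown $d$-dimensional nonlinear feature. For smooth models with given readouts, we prove that the classes are generically identifiable from arbitrarily small regions of input space if and only if three conditions hold: no readout factors through another, $M\ge K+d+1$, and every readout has lower dimension than the input. When the readouts are disjoint and the model is suitably curved, an explicit eigenvalue problem gives the class posterior. Suppose now that the first two conditions hold and that the class posterior and the feature have a joint density. For generic reweightings, $K$ and $d$ are then identified by parsimony, and recovery is stable. Under Hölder smoothness, with classes whose joint posteriors never coincide, least squares on mixture identity attains the classical supervised rate in probability, up to an arbitrarily small loss in the exponent.

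## 1 Introduction

Scientific data often come as several unlabeled samples that contain the same classes in different, unknown proportions. CWoLa learns from such data by training a classifier to tell the samples apart [Metodiev et al., 2017]. Bonnet-Guerrini et al. [2026] and de la Fuente and Thaler [2026] extended it to $K$ classes. They show that the mixture posterior $g(x)=\mathbb P(S=\cdot\mid X=x)$, where $S$ is the mixture identity, lies in a fixed simplex. Its barycentric coordinates are the class probabilities.

Two assumptions carry this result. Shared class-conditionals keep the simplex fixed, and anchors make its vertices visible. Both are fragile. A cut that enriches a class usually also changes its shape, and overlapping classes have no pure regions. Bonnet-Guerrini et al. name these as their main limitations and leave both for future work.

We treat the two together. Mixture $m$ has density
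$$
q_m(x)=\sum_{k=1}^K\pi_{mk}\,p_{mk}(x),\qquad p_{mk}(x)=p_k(x)\,w_{mk}(T_k(x)). \tag{1}
$$
Here $T_k$ is the statistic along which class $k$ drifts, and $w_{mk}$ is a selection efficiency. The mixing matrix $\Pi=(\pi_{mk})$ and the functions $p_k$, $w_{mk}$, $T_k$ are all unknown. We write $T_k=\tau_kZ$, where $Z(x)\in\mathbb R^d$ is an unknown feature and the linear maps $\tau_k$ record which parts of it matter for which class.

Under (1), the vertices of the simplex move with $x$. The posterior cloud lies on a curved manifold swept out by simplices, and the shape of this manifold can locate vertices that the data never approach. Our main contributions are:

- We determine exactly when smooth models with given $\tau_k$ are generically identifiable from arbitrarily small regions (Theorem 1). The positive result uses no anchors, scattering condition, independence or parametric family.
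- If the class posterior and $Z$ have a joint density and $M\ge K+d+1$, we show that a generic model is the most parsimonious explanation of its data. This identifies $K$ and $d$ (Theorem 2).
- For disjoint readouts, we give a closed formula for the class posterior under an explicit curvature condition (Theorem 3).
- Under the density assumption, we show that a small error in predicting mixture identity forces a small error in the class posterior of a generic identifiable model. This yields convergence rates (Theorem 4 and Corollary 5).

## 2 Related Work

**Classification without Labels and decontamination.** Katz-Samuels et al. [2019] identify mixture components under joint irreducibility. Roberts et al. [2022] and the two multiclass CWoLa papers combine anchors with a mixture classifier. Fan et al. [2026] obtain minimax rates for demixing densities. In all of these works the components are the same in every mixture.

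**Anchor-free identification.** Anchors can be weakened to sufficient scattering, which still needs data on the boundary of the simplex [Lin et al., 2015; Li et al., 2021]. They can also be replaced by marginal independence [Kanamori et al., 2026] or by an exponential family with a known statistic [Zhang et al., 2026]. These results again assume shared components. Cheng et al. [2025] allow components to tilt along known variables, given a labeled source.

**Instance-dependent label noise and spectral variability.** If $S$ is read as a noisy label, (1) is instance-dependent label noise. Without further structure, one noisy label does not identify it [Liu et al., 2023]. Vertices that move on low-dimensional manifolds are also used in hyperspectral unmixing, where the manifolds have been learned from pure pixels [Borsoi et al., 2021].

**Additive decoders.** Lachapelle et al. [2023] identify disjoint latent blocks of an additive map whose first and second block derivatives are linearly independent. That condition always fails here, because our summands are linear in the class weights. We also allow overlapping blocks and, in Theorem 1, latent variables confined to a lower-dimensional set.

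**Projective differential geometry.** With disjoint readouts, the posterior manifold is a join. The focal sets of joins are classical [Griffiths and Harris, 1979; Akivis and Goldberg, 2004], and the operator in Theorem 3 is essentially the splitting tensor [Dajczer and Gromoll, 1990]. Theorem 3 applies this geometry to class recovery. For general readouts we count Taylor coefficients, an idea that goes back to Hilbert's remarks on superpositions of functions.

## 3 Multiclass CWoLa with Drifting Classes

We ask two questions. (Q1) *When does the mixture posterior determine drifting classes?* (Q2) *Does an approximate mixture posterior determine them approximately?*

**Setup and Assumptions.** Let $H_J$ and $H_J^0$ be the sets of vectors in $\mathbb R^J$ whose entries sum to one and to zero, respectively. A *model* has three parts:

- a *pattern* of linear surjections $\tau_k:\mathbb R^d\to\mathbb R^{d_k}$, $1\le k\le K$, with $\bigcap_k\ker\tau_k=0$;
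- a *head* of smooth maps $v_k:\mathbb R^{d_k}\to H_M$;
- a measurable *encoder* $\theta=(\alpha,Z):\mathcal X\to\Delta^{K-1}\times\mathbb R^d$.

Smooth means $C^\infty$, and a model is smooth if its encoder is. With $Y$ the latent class, the model states that $\mathbb P(Y=k\mid X=x)=\alpha_k(x)$ and $\mathbb P(S=\cdot\mid Y=k,X=x)=v_k(\tau_kZ(x))$. By Bayes' rule, this is (1). The *joint posterior vectors* are
$$
f_k(x):=\mathbb P(S=\cdot,\,Y=k\mid X=x)=\alpha_k(x)\,v_k(\tau_kZ(x)).
$$
The data reveal only their sum:
$$
g(x)=F(\theta(x)),\qquad F(a,z):=\sum_{k=1}^K a_k\,v_k(\tau_kz). \tag{2}
$$
The $f_k$ determine every quantity of interest. Indeed, $\alpha_k=\mathbf 1^\top f_k$ and $\pi_{mk}p_{mk}=f_{k,m}\,\mu/\mathbb P(S=m)$, where $\mu$ is the pooled density. Shared class-conditionals are the case $d=0$.

The true model has $K\ge2$. Put $N:=K-1+d$. We use four conditions.

- **(C1)** *No nesting:* $\ker\tau_j\not\subset\ker\tau_k$ for $j\ne k$.
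- **(C2)** *Enough mixtures:* $M\ge K+d+1$.
- **(C3)** *Low-dimensional drift:* $\mathcal X\subset\mathbb R^D$ and $\max_kd_k<D$.
- **(C4)** *Joint density:* $\theta(X)$ has a density on the $N$-dimensional space $H_K\times\mathbb R^d$.

Theorem 1 concerns C1–C3. Theorems 2 and 4 use C4 in place of C3 and of encoder smoothness. C4 holds if $X$ has a density and $\theta$ is smooth with Jacobian of rank $N$ almost everywhere. It allows $\theta(X)$ to lie in an arbitrarily small ball.

Genericity is meant as in Hunt et al. [1992]. Start from *any* smooth head and encoder. Add to both polynomial maps of a fixed, sufficiently large degree, preserving the unit sums. A property holds for *almost every model* if it holds for Lebesgue-almost all coefficients. For *almost every head*, only the head is perturbed. Small perturbations preserve nonnegativity when $\mathcal X$ and $Z$ are bounded and the probabilities are bounded away from zero.

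### 3.1 Moving simplex geometry

This section answers Q1. All proofs are in Appendix A.

Let $\chi(f)$ be the coefficient vector of the polynomial $\prod_k(\lambda-\langle\zeta,f_k\rangle)$ in $(\lambda,\zeta)\in\mathbb R\times\mathbb R^M$. It determines $f_1,\dots,f_K$ up to order. The *jet* $j_x^Rg$ is the list of derivatives of $g$ at $x$ of orders $0$ to $R$.

**Theorem 1 (Identifiability Criterion).** *Fix $M$ and a pattern. Let $X$ have a positive density on an open set $\mathcal X\subset\mathbb R^D$.*

*(i) Assume C1–C3. There are an integer $R$, a polynomial $Q$ and a vector of polynomials $P$ such that every smooth model with this pattern satisfies*
$$
Q(j_x^Rg)\,\chi(f(x))=P(j_x^Rg)\qquad\text{for all }x. \tag{3}
$$
*For almost every model, $Q(j^R_xg)\ne0$ for almost every $x$. Any smooth model with the same pattern and the same $g$ on an open set then has the same $f_1(x),\dots,f_K(x)$ there, up to order. If that set is connected and all $\alpha_k>0$, one permutation works throughout. In particular, if $\mathcal X$ is connected and all $\alpha_k>0$, the law of $(X,S)$ identifies $\alpha$, $\Pi$ and every $p_{mk}$ up to relabeling.*

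*(ii) Suppose one of C1–C3 fails. For almost every model, and almost every $x$ at which all $f_{k,m}(x)>0$, there is a smooth model near $x$ with the same pattern and the same $g$ whose class posterior at $x$ is not a permutation of $\alpha(x)$.*

The competitor in (i) need not be generic. The certificate $Q(j_x^Rg)\neq0$ depends only on the observable law.

The next result lets the competitor choose its own number of classes and its own pattern. Define the *complexity* of a model as the triple $(K+d,\,-K,\,\sum_kd_k)$, ordered lexicographically. The middle entry penalizes merging several classes into one class with more drift. Let $V(x)$ be the matrix with columns $v_k(\tau_kZ(x))$.

**Theorem 2 (Discovery of the Classes).** *Assume C2. For almost every head and every encoder satisfying C4, any model with the same $g(X)$ almost surely has at least the true complexity. If the complexities are equal, then almost surely, after an ordering of the competitor's classes that may depend on $x$,*
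$$
V'(x)=V(x)W(x),\qquad \alpha(x)=W(x)\alpha'(x).
$$
*Here $W(x)$ is invertible, and $W_{kj}(x)\ne0$ only if $\ker\tau_j\subset\ker\tau_k$. Under C1, $W(x)=I$.*

Call a pattern *private* if $z=(t_1,\dots,t_K)$ and $\tau_kz=t_k$, with all $d_k\ge1$. Call a point $(a,t)$ *curved* if:

- all $a_k\ne0$, and the $K+d$ vectors $v_k(t_k)$, $\partial_iv_k(t_k)$ are linearly independent;
- for some $\nu$ orthogonal to their span $\mathcal T$, every Hessian $\nabla^2\langle\nu,v_k\rangle(t_k)$ is nonsingular.

Near a curved point, the cone $\{\sum_kc_kv_k(t_k)\}$ over the posterior manifold is a graph over $\mathcal T$. Let $\varphi$ be its height function in the direction $\nu$.

**Theorem 3 (Curvature Formula).** *At a curved point of a private model, the kernel of $\nabla^2\varphi$ is $L=\operatorname{span}\{v_k(t_k)\}$. The operators*
$$
A_\xi:=-(\nabla^2\varphi)^{-1}\,\partial_\xi\nabla^2\varphi\quad\text{on }\mathcal T/L,\qquad \xi\in L, \tag{4}
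$$
*are simultaneously diagonalizable. Their eigenvalues are $K$ linear functionals $\lambda_k(\xi)$, with multiplicities $d_k$. The joint posterior vectors form the dual basis of $L$:*
$$
\lambda_k(f_l)=\delta_{kl}.
$$
*Under C2, almost every point of almost every private head is curved.*

**Geometric Intuition.** When vertex $k$ moves, a point of the simplex moves $\alpha_k$ times as far. In a private model, the manifold therefore pinches toward the face $\alpha_k=0$, and its curvature grows like $1/\alpha_k$. The rate of this growth at an interior point gives the distance to the face. For general patterns the argument has two steps. The only straight lines in a generic posterior manifold lie in the planes of the simplices, so these planes can be found. Vertex $k$ is then the point that stays fixed while $z$ moves along $\ker\tau_k$. C1 ensures that no other vertex stays fixed with it.

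### 3.2 Practical Recovery and Limitations

This section answers Q2. Derivatives need not be estimated. It suffices to let the vertices move in the bottleneck of Bonnet-Guerrini et al. [2026].

> **Algorithm 1: Moving bottleneck**
>
> **Input:** samples $(X_i,S_i)_{i\le n}$ and a pattern.
>
> 1. Fit $\hat g(x)=\sum_k\hat\alpha_k(x)\,\hat v_k(\tau_k\hat Z(x))$ to predict $S$.
> 2. Set $\hat f_k=\hat\alpha_k\,\hat v_k(\tau_k\hat Z)$ and $\hat\pi_{mk}=\sum_i\hat f_{k,m}(X_i)/\#\{i:S_i=m\}$.
> 3. Return $\hat\alpha$ and $\hat\Pi$.

Fix an integer $s$ and a bound $B$. Call a model *admissible* if it has the true pattern, $|\hat Z|\le B$, and each $\hat v_k\circ\tau_k$ has $C^s$ norm at most $B$ on $\{|z|\le B+1\}$. Its encoder need only be measurable. Write $\operatorname{dist}(\hat f,f)=\min_\sigma\max_k|\hat f_{\sigma(k)}-f_k|$, where $\sigma$ ranges over permutations.

**Theorem 4 (Stability).** *Assume C1, C2 and C4, and set $\ell=4K+2d$. For almost every head, the following holds for all $s>\ell$, all $B$ and all $\delta>0$. There is a constant $C$ such that every admissible model with $\mathbb E|\hat g(X)-g(X)|\le\varepsilon$ satisfies*
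$$
\mathbb P\Big(\operatorname{dist}\big(\hat f(X),f(X)\big)>C\varepsilon^{1-\ell/s}\Big)\le\delta. \tag{5}
$$
*For any private model satisfying C4 in which $\theta(X)$ is almost surely curved, the same holds with $\ell=3$. In either case, the exponent improves to $1$ if the true and fitted heads are polynomials of bounded degree.*

By Pinsker's inequality, one may take $\varepsilon^2$ to be twice the excess cross-entropy of $\hat g$.

**Corollary 5 (Rates).** *In the setting of Theorem 4, let $X$ have full support in $[0,1]^D$, and let $f_1(x),\dots,f_K(x)$ be distinct for every $x$. Suppose the true model belongs to the class of admissible models with encoders in a fixed Hölder ball of order $\beta$, where $s\ge\beta d/D$. Put $\varepsilon_n=n^{-\beta/(2\beta+D)}$. Run Algorithm 1 on i.i.d. data, by least squares over a minimal $\varepsilon_n$-net of this class in the supremum norm of $g$. Then, after one relabeling of the fitted classes, $\hat\Pi\to\Pi$ in probability, and for an independent test point $X$,*
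$$
|\hat\alpha(X)-\alpha(X)|=O_{\mathbb P}\big(\varepsilon_n^{1-\ell/s}\big).
$$
*If all heads in the class are polynomials of bounded degree, the error is $O_{\mathbb P}(\varepsilon_n)$.*

Here $\varepsilon_n$ is the classical rate for regression from labeled data [Stone, 1982]. Since the true head is smooth, $s$ can be arbitrarily large if $B$ is chosen accordingly.

**Scope and Failure Modes.** (i) If all classes drift along the same statistic, C1 fails. Theorem 2 still identifies $K$ and the plane of each simplex, but the vertices need other information. (ii) The converse in Theorem 1 is local. Global information, such as anchors, can restore identifiability. (iii) The constant in (5) depends on $s$, $B$, $\delta$ and the true model. It cannot stay bounded as the drift vanishes. (iv) The polynomials in (3) are not explicit, and we make no claim about the running time of Algorithm 1.

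## 4 Examples and Analysis

**Overlapping exponential tilts.** Let $\mathcal X=(0,1)^{2K}$ and $M\ge2K+1$. Let $\Pi$ have positive entries, and take
$$
p_{mk}(x)\propto\exp(\gamma_{mk}x_k+x_{K+k}).
$$
All densities are bounded above and below, so there are no anchors, even approximate ones. The model is private with $t_k=x_k$. It satisfies C4, because $x_{K+k}$ shifts the logit of class $k$.

Up to a positive scalar function, which does not affect curvedness, $v_k(t)$ equals $u_k(t)=(b_{mk}e^{\gamma_{mk}t})_m$ for constants $b_{mk}>0$. A point is curved if $u_1,u_1',\dots,u_K,u_K',u_k''$ are independent for each $k$. The corresponding minors are analytic in $(\Pi,\gamma,t)$. At $\pi_{mk}=1/K$ and $\gamma_{mk}=m$, the minors on the first $2K+1$ rows are rescaled confluent Vandermonde determinants. They are nonzero when the $t_k$ are distinct.

Hence Theorems 3 and 4 apply for almost every $(\Pi,\gamma)$, and the learner need not know the exponential form or the coordinates involved. They also apply for almost every $\gamma$ when $\pi_{mk}=1/K$, so the class proportions need not vary at all. At $\gamma=0$ the class-conditionals are shared, and identifiability is lost because the simplex can be changed without changing $g$.

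**Shared and private drift.** Suppose every class responds to the same $d_0$ variables, such as detector conditions, and to one variable of its own. Then C1 holds. Theorem 1 requires exactly $M\ge2K+d_0+1$ and $D\ge d_0+2$.

**Few mixtures.** Let $d=2$, and let the $\tau_k$ be pairwise non-proportional linear forms. Then $K+3$ mixtures of two-dimensional inputs generically identify $K$ classes, for every $K$. C4 fails here, but Theorem 1 still applies.

## 5 Discussion and Conclusion

Dependence of the classes on the sample is usually treated as a bias of CWoLa. Under C1–C3 it generically identifies the classes, without the pure regions that a fixed simplex needs. Mixtures beyond the first $K$ have a precise role: $d$ of them accommodate the drift, and one more exposes its curvature. Efficient algorithms, and sharp sample complexity as the drift becomes weak, remain open.

## Appendix A: Proofs for Section 3

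We identify jets with Taylor polynomials. Since the $\tau_k$ are linear, any base point $z$ can be translated to $0$. A *pointed head* is a pair $(a,v)$, where $a\in H_K$ and $v$ is a jet of a head at $0$. Its joint posterior vectors are $a_kv_k(0)$. Dimension counts are made over $\mathbb C$. The real points of a proper algebraic subset of complex affine space form a null set.

We use two standard facts.

**Genericity.** *A nonzero polynomial in $(a,v)$ is nonzero at almost every $(a,z)$, for almost every head. A nonzero polynomial in the jets of the encoder and the head is nonzero at almost every $x$, for almost every model.*

At a fixed point, the coefficients of the encoder perturbation map affinely onto the encoder jets. For a fixed encoder, the coefficients of the head perturbation map affinely onto the head jets. Both claims follow by Fubini's theorem.

**Descent.** *Let $\phi$ and $\Phi$ be rational maps on a complex affine space. Suppose that $\Phi(\omega)=\Phi(\omega')$ implies $\phi(\omega)=\phi(\omega')$ for all $\omega,\omega'$ in a nonempty Zariski-open set. Then $Q(\Phi)\phi=P(\Phi)$ for polynomials $P,Q$ with $Q(\Phi)\not\equiv0$.*

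The projection from the closure of the image of $(\Phi,\phi)$ to that of $\Phi$ is generically injective, hence birational [Harris, 1992, Lecture 7]. If the maps are real, taking real or imaginary parts gives real $P$ and $Q$.

### A.1 Generic heads are rigid

Set $r:=2K+d$. Consider curves $c(\sigma)\in H_K$ and $z(\sigma)$ with $z(0)=0$, allowing complex coefficients. Call an $r$-jet $v$ *rigid* if, for all such curves,
$$
\frac{d^j}{d\sigma^j}F(c(\sigma),z(\sigma))\Big|_{\sigma=0}=0\ \text{ for }2\le j\le r
\quad\Longrightarrow\quad c_k(0)\,\tau_k\dot z(0)=0\ \text{ for all }k. \tag{6}
$$

**Lemma A (No accidental lines).** *Under C2, the non-rigid jets lie in a proper algebraic subset.*

*Proof.* Only the $r$-jets of the curves matter. They form a space of dimension $(K-1)(r+1)+dr=Nr+K-1$.

Fix $k$ and a curve with $c_k(0)\tau_k\dot z(0)\ne0$. Choose a linear form $\eta$ with $\eta(\tau_k\dot z(0))=1$. Adding $\eta(t)^je$ to $v_k(t)$, with $e\in H_M^0$, changes $F(c(\sigma),z(\sigma))$ by $c_k(0)\sigma^je+O(\sigma^{j+1})$. The derivatives in (6) therefore define a surjective affine map from $v$ to $(H^0_M)^{r-1}$. Its zero set has codimension
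$$
(M-1)(r-1)\ge(N+1)(r-1)=Nr+K.
$$
This exceeds the dimension of the space of curves. The pairs (curve, $v$) that violate (6) thus form a constructible set of smaller dimension than the space of jets $v$. So does their projection to that space. ∎

**Lemma B (Vertices).** *Let $v$ be rigid at $0$, and let $v'$ be a head with $K$ classes and pattern $\tau'$ on $\mathbb R^d$. Suppose that smooth or holomorphic germs $z(u)$ and $W(u)$ satisfy*
$$
v'_j(\tau'_ju)=\sum_kW_{kj}(u)\,v_k(\tau_kz(u))+O(|u|^{r+1})\qquad\text{for all }j. \tag{7}
$$
*Suppose also that $z(0)=0$, that $Dz(0)$ and $W(0)$ are invertible, and that the columns of $W(u)$ sum to one. Then $\sum_j d'_j\ge\sum_j d_j$. In case of equality, after reordering the $v_j'$, $W_{kj}(0)\ne0$ implies $\ker\tau_j\subset\ker\tau_k$. If C1 also holds, then $W(0)=I$.*

*Proof.* For $\xi\in\ker\tau'_j$, the left side of (7) is constant along $u=\sigma\xi$. Apply (6) to the curves $W_{\cdot j}(\sigma\xi)$ and $z(\sigma\xi)$. This gives
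$$
W_{kj}(0)\ne0\quad\Longrightarrow\quad Dz(0)\ker\tau'_j\subset\ker\tau_k.
$$
Since $\det W(0)\ne0$, we can order the columns so that every $W_{jj}(0)\ne0$. Then $d_j'\ge d_j$ for every $j$. If the sums are equal, then $Dz(0)\ker\tau'_j=\ker\tau_j$, which proves the second claim. Under C1, $W(0)$ is diagonal with unit column sums. ∎

### A.2 The posterior manifold determines the classes

We have
$$
DF(a,0)(\dot a,\dot z)=\sum_k\dot a_kv_k(0)+\sum_ka_kDv_k(0)\tau_k\dot z. \tag{8}
$$
Suppose all $a_k\ne0$. Since $(\tau_1,\dots,\tau_K)$ is injective, a suitable head gives $F(a,0)$ any value in $H_M$ and makes (8) any linear map into $H_M^0$.

Assume C2. Let $\varpi:\mathbb R^M\to\mathbb R^N$ keep the first $N$ coordinates, and put $G=\varpi F$. Call $(a,v)$ a *chart point* if $DG(a,0)$ is invertible. By (8), chart points form a nonempty Zariski-open set. At a chart point the $v_k(0)$ are affinely independent, and hence linearly independent, as they lie in $H_M$.

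Near a chart point, the posterior manifold is parametrized by $\Gamma:=F\circ G^{-1}$. Let $\Phi_\ell(a,v)$ be the $\ell$-jet of $\Gamma$ at $y_0=G(a,0)$. It is rational in $a$ and the $\ell$-jet of $v$, with powers of $\det DG$ as denominators. It determines $y_0=\varpi\Gamma(y_0)$.

**Proposition C.** *Under C1 and C2, there are polynomials $P_0,Q_0$ with $Q_0(\Phi_{2r})\not\equiv0$ such that $Q_0(\Phi_{2r})\chi=P_0(\Phi_{2r})$ at every chart point.*

*Proof. Step 1: the plane of the simplex.* Put $\Lambda=DG(a,0)(H_K^0\times0)$. At a rigid chart point with all $a_k\ne0$, we claim that
$$
\Lambda=\{\xi:\ D^j\Gamma(y_0)[\xi,\dots,\xi]=0\text{ for }2\le j\le r\}.
$$
The inclusion $\subset$ holds because $F$ is affine in $a$. For the converse, apply (6) to $(c,z)(\sigma)=G^{-1}(y_0+\sigma\xi)$. It gives $\tau_k\dot z(0)=0$ for all $k$. Hence $\dot z(0)=0$ and $\xi\in\Lambda$.

Apply descent in an affine chart of the Grassmannian. We obtain a rational map $\rho$ and a nonempty Zariski-open set $\mathcal U$ of such pointed heads on which $\rho(\Phi_r)$ is defined and equals $\Lambda$.

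*Step 2: the vertices.* Let $(a,v)$ and $(b,v')$ have degree at most $2r$, $r$-jets in $\mathcal U$, and the same $\Phi_{2r}$. For $y$ near $y_0$, the heads recentered at $G^{-1}(y)$ and $G'^{-1}(y)$ remain in $\mathcal U$. Thus
$$
\Lambda(y)=\rho(j^r_y\Gamma),\qquad \Lambda'(y)=\rho(j_y^r\Gamma').
$$
Since $\Gamma-\Gamma'=O(|y-y_0|^{2r+1})$, these subspaces agree up to $O(|y-y_0|^{r+1})$. The affine hull of the vertices at $y$ is $\Gamma(y)+D\Gamma(y)\Lambda(y)$, so the two affine hulls agree to the same order.

Let $z(u)$ be the last $d$ components of $G^{-1}(G'(b,u))$. The point $v'_j(\tau_ju)$ lies in the second affine hull at $y=G'(b,u)$. It is therefore within $O(|u|^{r+1})$ of a holomorphically varying point of the first. The barycentric coordinates of that point give (7).

The matrix $W(0)$ is invertible because the $v_j'(0)$ are independent. The differential of $G^{-1}\circ G'$ is invertible, and it preserves $H_K^0\times0$ because $\Lambda(y_0)=\Lambda'(y_0)$. Hence $Dz(0)$ is invertible.

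Lemma B now shows that the vertices agree up to order. Since they are independent and $F(a,0)=F'(b,0)$, the weights agree too. So the two pointed heads have the same $\chi$. Descent gives the stated identity, which extends by continuity to every chart point. ∎

### A.3 Proof of Theorem 1 (Identifiability Criterion)

If $D<N$, the data occupy only a thin subset of the posterior manifold. The next lemma is used to show that a generic thin subset is enough.

**Lemma D.** *Let $h$ be a holomorphic germ at $0\in\mathbb C^N$ whose order of vanishing is between $1$ and $\ell$. Consider polynomial maps $y:\mathbb C^D\to\mathbb C^N$ of degree at most $R$ with $y(0)=0$. Those with $h(y(x))=O(|x|^{R+1})$ form an algebraic set of codimension at least $\binom{\lfloor R/\ell\rfloor+D}{D}-1$.*

*Proof.* Choose $e\in\mathbb C^N$ at which the leading form of $h$ is nonzero. Let $E$ be the linear space of maps $\phi(x)e$ with $\phi(0)=0$ and $\deg\phi\le R/\ell$. If $\phi\ne0$, then $h(\phi e)$ has order at most $R$. So $E$ meets our set only at $0$.

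The set is invariant under $y(x)\mapsto y(\lambda x)$ for $\lambda\in\mathbb C^*$. As $\mathbb C^*$ is connected, so is each irreducible component. Letting $\lambda\to0$ shows that every component contains $0$. By the affine dimension theorem, every component has codimension at least $\dim E$. ∎

*Proof of (i).* Take $R\ge2r$, and consider $R$-jets of the head and of the encoder at a base point $x=0$. At a chart point $(a,v)$, the encoder jet corresponds biregularly to the jet $y$ of $G\circ\theta-y_0$. We use $(a,v,y)$ as coordinates. The jet of $g$ is that of $\Gamma(y_0+y)$.

Call $(a,v,y)$ *bad* if some chart point $(b,v')$, with some encoder jet, gives the same $j^Rg$ but a different $\Phi_{2r}$. The two then share $y_0$, $y$ and $\Gamma(y_0)$. So some component $h$ of $\Gamma-\Gamma'$ has order between $1$ and $2r$ at $y_0$, and $h(y_0+y(x))=O(|x|^{R+1})$.

For fixed $(a,v)$ and $(b,v')$, Lemma D bounds the codimension of such $y$ from below by the left side of
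$$
\binom{\lfloor R/(2r)\rfloor+D}{D}-1\;>\;K-1+(M-1)\sum_k\binom{R+d_k}{d_k}. \tag{9}
$$
The right side is the dimension of the space of $(b,v')$. By C3, (9) holds for large $R$. Fix such an $R$. Projecting away $(b,v')$, as in Lemma A, shows that the bad triples lie in a proper algebraic subset.

Remove this subset and the zeros of $Q_0(\Phi_{2r})$. On the remaining open set, $j^Rg$ determines $\Phi_{2r}$, and hence $\chi$ by Proposition C. Descent gives (3) with $Q(j^Rg)\not\equiv0$. Both sides of (3) are polynomials in the jets of the head and the encoder. So (3) holds for every smooth model, degenerate or not.

By genericity, almost every model has $Q(j_x^Rg)\ne0$ almost everywhere. A smooth competitor has the same $\chi$ at those points, and thus throughout its domain by continuity.

Finally, $d<M-1$, so the image of $z\mapsto v_j(\tau_jz)-v_k(\tau_kz)$ is null in $H_M^0$. For $j\neq k$ and almost all constant terms of the perturbation, it misses $0$. If all $\alpha_k>0$, the $f_k(x)$ are then distinct for every $x$. The matching permutation is locally constant, and hence constant on connected sets. ∎

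*Proof of (ii).* Suppose first that C1 or C3 fails. We claim that there are $j\ne k$ and a smooth $H_M$-valued map $\phi$ with $v_k(\tau_kZ)=\phi(\tau_jZ)$ near $x$. If C1 fails, some $\tau_k$ factors through some $\tau_j$, which proves the claim. If C3 fails, some $d_j\ge D$. Then $\tau_jZ$ is generically an immersion at $x$ and has a smooth local left inverse, which proves the claim for any $k\neq j$.

Now set
$$
v_j'=\frac{v_j-\epsilon\phi}{1-\epsilon},\qquad\alpha_j'=(1-\epsilon)\alpha_j,\qquad\alpha_k'=\alpha_k+\epsilon\alpha_j,
$$
and leave everything else unchanged. This preserves $g$. For small $\epsilon>0$, all probabilities stay positive near $x$, and $\alpha'(x)$ is not a permutation of $\alpha(x)$.

Suppose instead that C2 fails, so that $N\ge M-1$. Let $b$ be any interior point of $\Delta^{K-1}$. By (8), some affine head has $F'(b,0)=g(x)$ and $DF'(b,0)$ onto $H_M^0$. Contract this head toward $g(x)$ so that its vertices at $0$ are positive. Then $F'$ has a smooth local right inverse sending $g(x)$ to $(b,0)$. Its composition with $g$ is an encoder with $\alpha'(x)=b$. ∎

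### A.4 Proof of Theorem 2 (Discovery of the Classes)

By genericity and C4, $\theta(X)$ lies almost surely in an open set of rigid chart points with all $a_k\ne0$. In particular, $\varpi g(X)$ has a density on $\mathbb R^N$. It equals $G'(\theta'(X))$, where $G'=\varpi F'$ is smooth on a space of dimension $N'=K'-1+d'$. Hence $N'\ge N$.

Assume $N'=N$. By Sard's theorem, $\theta'(X)$ is almost surely a regular point of $G'$. Cover the relevant points of both models by countably many open sets on which $G$, respectively $G'$, is a diffeomorphism. Fix one set for each model, and write
$$
\psi=G^{-1}\circ G',\qquad\psi(b,u)=(a(b,u),z(b,u)).
$$
On the event that the encoders lie in these two sets, $\theta'(X)$ has a density and lies in the zero set of $E:=F'-F\circ\psi$. So it lies almost surely in the set $\mathcal A$ of Lebesgue density points of that zero set.

A smooth function that vanishes on a set is *flat* at the density points of the set, meaning that all its derivatives vanish there. Otherwise its leading Taylor form would make it nonzero on a small open cone. Thus $E$ is flat on $\mathcal A$.

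The map $F'$ is affine in $b$. Apply (6) to the images under $\psi$ of lines in the $b$ directions. This gives $\partial_bz=0$ on $\mathcal A$. Every point of $\mathcal A$ is a density point of $\mathcal A$, so $\partial_bz$ is flat there as well. Since $D\psi$ is invertible, $\partial_ba$ is injective on $\mathcal A$. Hence $K'\le K$.

Assume $K'=K$, so that $d'=d$. On $\mathcal A$, the matrix $D\psi$ is block triangular, so $\partial_ba$ and $\partial_uz$ are invertible. With $e_j$ the standard basis of $\mathbb R^K$, let $W$ have columns
$$
W_{\cdot j}=a+\partial_ba\,[e_j-b].
$$
These columns sum to one, $Wb=a$, and $W$ is invertible on $\mathcal A$. The function $E+\partial_bE\,[e_j-b]$ is flat on $\mathcal A$. Up to a flat term containing $\partial_bz$, it equals
$$
v'_j(\tau_j'u)-\sum_kW_{kj}\,v_k(\tau_kz).
$$
Holding $b$ fixed, we obtain (7) at every point of $\mathcal A$. Lemma B gives the remaining claims. ∎

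### A.5 Proof of Theorem 3 (Curvature Formula)

Let $u_k$ be the orthogonal projection of $v_k$ onto $\mathcal T$, and let $\varphi_k=\langle\nu,v_k\rangle$. The map $(c,t)\mapsto\sum_kc_ku_k(t_k)$, with $c\in\mathbb R^K$, is a local diffeomorphism at the curved point. By definition,
$$
\varphi\Big(\sum_kc_ku_k(t_k)\Big)=\sum_kc_k\varphi_k(t_k).
$$
Differentiating gives
$$
\langle\nabla\varphi,u_k\rangle=\varphi_k,\qquad\langle\nabla\varphi,\partial_iu_k\rangle=\partial_i\varphi_k.
$$
These $K+d$ equations determine $\nabla\varphi$ and do not involve $c$. So $\nabla\varphi$ depends only on $t$, and $\nabla^2\varphi\,u_k=0$. Differentiating the second equation in the $j$th coordinate of $t_l$ gives
$$
c_l\,\nabla^2\varphi[\partial_ju_l,\partial_iu_k]=\delta_{kl}\big(\partial_{ij}\varphi_k-\langle\nabla\varphi,\partial_{ij}u_k\rangle\big).
$$

Now fix $t$ at the curved point, where $\nabla\varphi=0$, $u_k=v_k$ and $\partial_iu_k=\partial_iv_k$. Let $c$ vary. In the basis $(\partial_iv_k)$ of $\mathcal T/L$,
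$$
\nabla^2\varphi\Big(\sum_kc_kv_k\Big)=\bigoplus_k\frac{\nabla^2\varphi_k}{c_k}. \tag{10}
$$
Every block is nonsingular, so the kernel is exactly $L$. Differentiate (10) at $c=a$ along $\xi=\sum_k\xi_kv_k$. This yields $A_\xi=\bigoplus_k(\xi_k/a_k)I_{d_k}$. Hence $\lambda_k(\xi)=\xi_k/a_k$, and $\lambda_k(a_lv_l)=\delta_{kl}$.

Under C2, the $K+d$ vectors are generically independent, and cofactors give a normal $\nu\ne0$ that is polynomial in them. Since $\nu\perp v_k$, it is not a multiple of $\mathbf 1$. The Hessians $\nabla^2\varphi_k$ therefore take arbitrary values as the second derivatives of the head vary. So curvedness holds off a proper algebraic set, and genericity applies. ∎

### A.6 Proof of Theorem 4 (Stability)

Call a point of the true head *$\ell$-stable* if it is a chart point for some orthogonal projection $\varpi$ of rank $N$, and its jet $\Phi_\ell$ has a neighborhood $\mathcal O$ with the following property. Any two real chart points with the true pattern and with jets in $\mathcal O$ satisfy
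$$
\operatorname{dist}(f,f')\le C\,|\Phi_\ell-\Phi'_\ell|. \tag{11}
$$

**Lemma E.** *Under C1 and C2, chart points with all $a_k\neq0$ and $Q_0(\Phi_{2r})\ne0$ are $2r$-stable. Curved points of a private head are $3$-stable.*

*Proof.* In the first case, Proposition C makes $\chi$ a Lipschitz function of $\Phi_{2r}$ near the true jet. The map $f\mapsto\chi(f)$ is proper and is injective up to order. It is also an immersion when the $f_k$ are distinct, as they are here. To see this, evaluate its derivative at $\lambda=\langle\zeta,f_k\rangle$. The result is
$$
-\langle\zeta,\dot f_k\rangle\prod_{j\ne k}\langle\zeta,f_k-f_j\rangle,
$$
which vanishes for all $\zeta$ only if $\dot f_k=0$. So the unordered tuple is locally a Lipschitz function of $\chi$.

In the second case, $F$ is an immersion, so a suitable $\varpi$ exists. We extend the formula of Theorem 3 smoothly to all nearby $3$-jets, as follows. Take $\mathcal T$ from the jet and project $\nu$ onto $\mathcal T^\perp$. Let $L$ be the spectral subspace of the $K$ eigenvalues of $\nabla^2\varphi$ nearest zero. Define $A_\xi$ by restricting both forms in (4) to $L^\perp$. Choose $\xi_0\in L$, smoothly in the jet, so that the $\lambda_k(\xi_0)$ are distinct at the true jet. Let $\mathsf P_k$ be the spectral projections of $A_{\xi_0}$ for the $K$ eigenvalue clusters. Set $\lambda_k(\xi)=\operatorname{tr}(\mathsf P_kA_\xi)/d_k$, and take the dual basis.

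Any chart point with a nearby jet is itself curved. Indeed, being a chart point gives the first condition, and the form (10) still has rank $d$. By Theorem 3, the smooth extension returns its joint posterior vectors. This proves (11). ∎

**Lemma F.** *Let $h$ range over functions with uniformly bounded $C^s$ norm on open subsets of a fixed ball in $\mathbb R^N$. Let $1\le\ell<s$ and $0<e\le1$. Consider the points farther than $\sqrt N e^{1/s}$ from the boundary at which $|h|\le e$ but $|j^\ell h|>\kappa e^{1-\ell/s}$. Their measure tends to zero as $\kappa\to\infty$, uniformly in $h$ and $e$. If $h$ ranges over a semialgebraic family, the same holds with threshold $\kappa e$.*

*Proof.* Use a grid of side $e^{1/s}$. Take a cube containing such a point and rescale it to unit size. On it, $h/e$ is a polynomial $q$ of degree less than $s$, plus a remainder of $C^\ell$ norm $O(1)$. The large derivative forces $\|q\|_\infty\gtrsim\kappa$ for large $\kappa$. On the other hand, $|q|=O(1)$ at all the points in question.

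The Remez inequality [Brudnyi and Ganzburg, 1973] bounds the measure of $\{|q|\le t\|q\|_\infty\}$ in the unit cube by $O(t^{1/(s-1)})$. So these points fill a fraction $O(\kappa^{-1/(s-1)})$ of each cube.

In the semialgebraic case, the set $\{|h|\le t,\ |\partial_ih|>\kappa' t\}$ meets each line in the $i$th direction in a uniformly bounded number of intervals [Bochnak et al., 1998]. Each interval has length at most $2/\kappa'$, so the set has measure $O(1/\kappa')$. Apply this successively to $h$ and its derivatives. Outside a set of measure $O(1/\kappa')$, the bound $|h|\le e$ then implies $|j^\ell h|\lesssim\kappa'^{\,\ell}e$. ∎

*Proof of Theorem 4.* By genericity, C4 and Lemma E, $\theta(X)$ is almost surely $\ell$-stable, since $2r=4K+2d$.

Around each stable point, choose a ball in $\mathbb R^N$ on whose closure $\Gamma$ is smooth and has jets in $\mathcal O$. The local preimages of the concentric half-size balls cover the stable points. Finitely many of them carry probability at least $1-\delta/2$. It therefore suffices to work on one of them, with an arbitrarily small failure probability $\delta'$.

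On this event $y:=\varpi g(X)$ has a fixed density, so sets of small Lebesgue measure have uniformly small probability. All constants below are uniform over admissible models. By Markov's inequality, $|\hat g(X)-g(X)|\le e:=\varepsilon/\delta'$ except with probability $\delta'$. We may assume $e$ is small, since otherwise (5) follows by enlarging $C$. Put $\hat y=\hat G(\hat\theta(X))$, so that $|\hat y-y|\le e$.

*Step 1: discard near-critical points.* We follow Yomdin [1983]. Cover $\Delta^{K-1}\times\{|z|\le B\}$ by $O(\eta^{-N})$ balls of radius $\eta$. Suppose a ball contains a point where the least singular value of $D\hat G$ is at most $\eta$. By Taylor's theorem, its image lies in a box with $N-1$ sides $O(\eta)$ and one side $O(\eta^2)$. The $\eta^2$-neighborhoods of all these boxes have total volume $O(\eta)$.

Fix $\eta$ so small that $y$ avoids them except with probability $\delta'$. For $e\le\eta^2$, the least singular value of $D\hat G(\hat\theta(X))$ then exceeds $\eta$.

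*Step 2: reduce to finitely many sheets.* Apply the quantitative inverse function theorem on a fine net of the points where this singular value exceeds $\eta$. It gives a bounded number of local inverses $\hat G_i^{-1}$, defined on balls of a fixed radius. For some $i$, $\hat\theta(X)=\hat G_i^{-1}(\hat y)$, with $\hat y$ in the concentric half-size ball. The sheets $\hat\Gamma_i=\hat F\circ\hat G_i^{-1}$ have bounded $C^s$ norms. For this $i$,
$$
|\hat\Gamma_i(y)-\Gamma(y)|\le|\hat\Gamma_i(y)-\hat\Gamma_i(\hat y)|+|\hat g(X)-g(X)|=O(e).
$$

*Step 3: compare jets.* Apply Lemma F to every component of every $\hat\Gamma_i-\Gamma$. Except with a further probability $\delta'$,
$$
|j^\ell_y\hat\Gamma_i-j_y^\ell\Gamma|=O(e^{1-\ell/s}).
$$
Since $s>\ell$, moving the first jet from $y$ to $\hat y$ costs $O(e)$. For small $e$ both jets lie in $\mathcal O$, and (11) gives (5).

For polynomial heads of bounded degree, the functions $\hat\Gamma_i-\Gamma$ form a semialgebraic family, parametrized by the coefficients and the centers of the balls. The second part of Lemma F then gives exponent $1$. ∎

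### A.7 Proof of Corollary 5 (Rates)

The class has metric entropy $O(\varepsilon^{-D/\beta}+\varepsilon^{-d/s})=O(\varepsilon^{-D/\beta})$ [Kolmogorov and Tikhomirov, 1959]. The excess squared loss of a candidate is bounded. Its mean is $\|\hat g-g\|_{L^2}^2$, and its variance is at most a constant times its mean. Bernstein's inequality and a union bound over the net give
$$
\|\hat g-g\|_{L^2}^2=O_{\mathbb P}\big(\varepsilon_n^2+\varepsilon_n^{-D/\beta}/n\big)=O_{\mathbb P}(\varepsilon_n^2).
$$
Theorem 4 now gives the stated rates for $\operatorname{dist}(\hat f(X),f(X))$.

It remains to find a single permutation. The candidates $\hat f$ are uniformly bounded and equicontinuous. Take any sequence of them with $\mathbb E|\hat g-g|\to0$. By Theorem 4, each uniform subsequential limit equals $f$ up to order almost everywhere. By continuity and full support, it does so everywhere. The $f_k(x)$ are distinct and the cube is connected, so the order is constant.

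By the Arzelà–Ascoli theorem, it follows that $\hat f\to f$ uniformly in probability after one relabeling. The $f_k$ are uniformly separated on the cube. So, with probability tending to one, this relabeling attains $\operatorname{dist}(\hat f(x),f(x))$ at every $x$. Since $\alpha_k=\mathbf 1^\top f_k$, the rates for $\hat\alpha$ follow. Uniform convergence and the law of large numbers give $\hat\Pi\to\Pi$. ∎
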